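# The exponential cost of long constant steps in splitting and projection methods for sums of three monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid and shrinking projection methods of Yuying, Plubtieng and Inchan for $0\in(A+B+C)x$ require steps $r<\min\{c,1/(2L)\}$, where $B$ is monotone and $L$-Lipschitz and $C$ is $c$-cocoercive. We determine the cost of dropping the condition $r<c$. We consider all deterministic methods which access the problem through their forward-backward-half-forward step, with one constant step size, in an infinite-dimensional Hilbert space. For $rL\le1/2$, the optimal number of steps for reducing the residual to $c/(2r)$ times the initial distance is $\exp((\pi^2/4+o(1))\sqrt{r/c})$ as $r/c\to\infty$. Strongly convergent hybrid and shrinking projection methods attain this bound. For $B=0$ and every $r>2c$, the optimal residual after $N$ steps is asymptotic to $2\Gamma/N$ times the initial distance, where $\Gamma$ is given by an elliptic integral. For $B=0$ and $r>2c$ we also find the optimal linear rate when $A$ has a small modulus of strong monotonicity.

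**Keywords:** Monotone operators, Hybrid projection methods, Step size, Lower bounds, Conformal mapping.

**AMS Classification:** 47H05, 47J25, 65K15, 90C60.

## 1 Introduction

Let $H$ be a real Hilbert space. We study the problem

$$\text{find } x\in H \text{ such that } 0\in(A+B+C)x, \tag{1.1}$$

where $A$ is maximal monotone, $B$ is monotone and $L$-Lipschitz, and $C$ is $c$-cocoercive. Yuying, Plubtieng and Inchan [1] proposed inertial hybrid and shrinking projection methods for (1.1). Both use the operators only through the step

$$w\longmapsto(y,z),\qquad y=Tw:=J_r^A(w-rBw-rCw),\qquad z=y-r(By-Bw), \tag{1.2}$$

where $J_r^A=(I+rA)^{-1}$. This is the forward-backward-half-forward step of Briceño-Arias and Davis [2]. The step sizes in [1] are less than $\min\{c,1/(2L)\}$ and tend to zero. However, the half-spaces of [1] contain the solution set for every step size. One may therefore hope that better inertia or better projections permit long steps. We examine this question for a constant step $r$, which is the setting in which the division by $r_n$ in the proof of [1, Lemma 3.2] is harmless.

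For $B=0$, the classical range is $r<2c$. Bartz, Dao and Phan [3] and Giselsson [4] reached $r<4c$ by relaxation. For nonexpansive maps, Halpern's iteration has residual at most $2/(N+1)$ times the initial distance [5], and Park and Ryu [6] showed that this is optimal. Combining [3] and [5] gives

$$\|x_N-Tx_N\|\le\frac{4c}{4c-r}\cdot\frac{d(x_0,\Omega)}{N+1}\qquad(B=0,\ r<4c), \tag{1.3}$$

where $\Omega$ is the solution set. Methods for comonotone operators, such as those of Cai, Oikonomou and Zheng [7], can be applied to $I-T$ slightly beyond $4c$. Their guarantees still cover only a bounded range of $r/c$.

We show that there is no largest usable value of $r/c$, and we compute the cost of large values. Let $r>2c$. Let $K(k)$ be the complete elliptic integral of the first kind with modulus $k$, and put $K'(k)=K(\sqrt{1-k^2})$. Define $k\in(0,1)$ and $\Gamma$ by

$$\cosh\frac{\pi K'(k)}{2K(k)}=\frac r{r-2c},\qquad \Gamma=\frac{\pi}{2(1-k)K(k)}\sqrt{\frac c{r-c}}. \tag{1.4}$$

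For deterministic methods based on (1.2) with constant $r$, in an infinite-dimensional space, we prove the following.

1. If $r\ge4c$ and $rL\le1/2$, the optimal number of steps for reaching $\|x-Tx\|\le\frac c{2r}d(x_0,\Omega)$ is
$$\exp\Big(\frac{\pi^2}4\sqrt{r/c}+O\big((r/c)^{1/6}\big)\Big).$$
The methods of [1] attain this bound after a change in the choice of $w_n$ (Theorem 5.2 and Corollary 5.3).
2. If $B=0$, the optimal residual is $(2\Gamma+o(1))\,d(x_0,\Omega)/N$ as $N\to\infty$ (Theorem 4.5). Moreover, $2\Gamma\sim\frac c{\pi r}\exp(\frac{\pi^2}4\sqrt{r/c})$ as $r/c\to\infty$.
3. If $B=0$ and $A$ is $\mu$-strongly monotone with $0<r\mu\le c/(r-2c)$, the optimal linear rate is given by the conformal map of an ellipse (Theorem 4.3).

The lower bounds use affine operators. They combine Nemirovsky's resisting oracle [8] with the classical connection between linear iterations and conformal maps [9, 10]. The main work is to attain the same constants for all nonlinear operators. For this we use a multiplier of the type introduced by Zames and Falb [11].

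## 2 Preliminaries

We use the following conditions throughout.

(A1) $A:H\to2^H$ is maximal monotone.

(A2) $B:H\to H$ is monotone and $L$-Lipschitz.

(A3) $C:H\to H$ satisfies $\langle Cx-Cy,x-y\rangle\ge c\|Cx-Cy\|^2$ for all $x,y$.

(A4) $\Omega=(A+B+C)^{-1}(0)$ is nonempty.

Fix $r>2c$ and put

$$q=\frac r{2c},\qquad \beta=1-\frac1q,\qquad V=I-2cC.$$

Then $V$ is nonexpansive and $I-rC=q(V-\beta I)$.

We recall three facts from [12]. Adding an everywhere defined monotone Lipschitz operator preserves maximal monotonicity. A maximal monotone operator which is strongly monotone has exactly one zero. The graph of a maximal monotone operator is sequentially weak-strong closed.

**Definition 2.1.** An *$N$-step method* is a deterministic rule which chooses $w_0,\dots,w_{N-1}\in H$ in turn, receives the pair (1.2) for each of them, and returns a point $x\in H$. Each choice may depend arbitrarily on $x_0$, $N$, the constants of the problem class and the earlier answers. We put

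$$\mathrm{Res}_N=\inf\sup\|x-Tx\|,\qquad \mathrm{Err}_N(\mu)=\inf\sup d(x,\Omega).$$

The infima are over $N$-step methods. The suprema are over problems with $B=0$ and $d(x_0,\Omega)\le1$. In the second supremum, $A$ is also required to be $\mu$-strongly monotone.

This definition covers the constant-step versions of both algorithms of [1], with any inertial rule and any half-spaces computed from the answers.

**Lemma 2.2.**

(i) *For $w,y,z$ as in (1.2) and $u\in\Omega$, we have $w-z-rCw\in r(A+B)y$ and*
$$\langle w-z,y-u\rangle\ge-\tfrac q2\|w-y\|^2. \tag{2.1}$$

(ii) *If $B=0$ and $A$ is $\mu$-strongly monotone, $\mu\ge0$, then for all $w,w'\in H$,*
$$(1-\beta)(1+r\mu)\|Tw-Tw'\|^2\le\langle Vw-Vw'-\beta(w-w'),Tw-Tw'\rangle. \tag{2.2}$$

(iii) *For $t\in(0,1)$ and $a\in H$, the equation $y=T(ta+(1-t)y)$ has exactly one solution, denoted by $S_t(a)$.*

**Proof.** The inclusion in (i) follows from (1.2). Since $A+B$ is monotone,

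$$\langle w-z,y-u\rangle\ge r\langle Cw-Cu,y-u\rangle\ge rc\|Cw-Cu\|^2-r\|Cw-Cu\|\|w-y\|,$$

which gives (2.1). Part (ii) follows from $q(Vw-\beta w)-Tw\in rATw$. The equation in (iii) reads

$$0\in rAy+r(B+C)(ta+(1-t)y)+t(y-a),$$

and its right side is maximal monotone and strongly monotone in $y$. □

The next lemma holds for any $\beta\in(0,1)$. Consider the ellipse

$$E=\{\xi\in\mathbb C:|\xi|<1-\beta+\beta\operatorname{Re}\xi\}.$$

It lies in the unit disc, its foci are $0$ and $2\beta/(1+\beta)$, and its right vertex is $1$. Let $\Psi(\zeta)=\sum_{j\ge1}\psi_j\zeta^j$ be the conformal map of the unit disc onto $E$ with $\psi_1>0$. Define $\eta>0$ and $k\in(0,1)$ by $\cosh\eta=1/\beta$ and $\eta=\pi K'(k)/(2K(k))$. For $\beta=1-2c/r$, this is the $k$ of (1.4).

The formula for $\Psi$ used below goes back to Schwarz. The sign of its Taylor coefficients was found by Kanas and Sugawa [13].

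**Lemma 2.3.**

(i) *$\Psi$ extends to a bounded univalent function on $\mathbb C\setminus[1/k,\infty)$, and $\psi_j\ge0$ for all $j$. Moreover,*
$$\Psi(1)=1,\qquad\Psi(k)=\frac{2\beta}{1+\beta},\qquad \Psi'(1)=\Gamma:=\frac{\pi}{2(1-k)K(k)}\sqrt{\frac{1-\beta}{1+\beta}}.$$

(ii) *On the unit circle, $1/|\Psi(\zeta)|=g_0-\sum_{j\ne0}g_j\zeta^j$, where*
$$g_j=g_{-j}\ge0,\qquad \sum_{j\ne0}g_j\sigma^j<g_0\quad(k<\sigma\le1).$$

(iii) *As $s=2/(1-\beta)\to\infty$,*
$$\frac1{1-k}\sim\frac18e^{\pi^2\sqrt s/4},\qquad \Gamma\sim\frac1{2\pi s}e^{\pi^2\sqrt s/4}.$$

**Proof.** The Schwarz–Christoffel integral

$$v(\zeta)=\frac{\pi}{2K(k)}\int_0^\zeta\frac{dt}{\sqrt{t(k-t)(1-kt)}}$$

maps the upper half-plane onto a rectangle. It sends $0,k,1/k,\infty$ to $0,\pi,\pi+2i\eta,2i\eta$. The inversion $\zeta\mapsto1/\bar\zeta$ corresponds to reflection in the line $\operatorname{Im}v=\eta$.

The function $\frac\beta{1+\beta}(1-\cos v)$ maps the rectangle onto the upper half of an ellipse confocal with $E$. It maps the lower half of the rectangle onto the upper half of $E$. By reflection across $(-\infty,1/k)$, the composite map is the required extension of $\Psi$. The three values in (i) follow from $v(k)=\pi$, $v(1)=\pi+i\eta$ and $|v'(1)|=\pi/(2(1-k)K(k))$.

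On $\mathbb C\setminus([0,k]\cup[1/k,\infty))$ put

$$G(\zeta)=1-\beta+\tfrac\beta2\big(\Psi(\zeta)+\Psi(1/\zeta)\big).$$

On the unit circle $G=|\Psi|$, so $G(\zeta)^2=\Psi(\zeta)\Psi(1/\zeta)$ everywhere. Thus $G$ has no zeros, and $1/G(\zeta)=O(|\zeta|^{1/2})$ for $|\zeta|\ge1$.

Let $f$ be $\Psi$ or $-1/G$. In both cases $\operatorname{Im}f(x+i0)\ge0$ for $x>1/k$. Deforming the unit circle onto this cut shows that, for $j\ge1$, the coefficient of $\zeta^j$ in $f$ is

$$\frac1\pi\int_{1/k}^\infty\operatorname{Im}f(x+i0)\,x^{-j-1}dx\ge0.$$

Hence $\psi_j,g_j\ge0$. The Laurent series of $1/G$ converges for $k<|\zeta|<1/k$. Since $G(\zeta)=G(1/\zeta)$ and $G(\sigma)>0$, (ii) follows.

Finally, $\eta=2s^{-1/2}(1+O(1/s))$. As $k\to1$, we have the standard expansions $K'(k)=\frac\pi2+O(1-k)$ and $1-k\sim8e^{-2K(k)}$. Together with $K(k)=\pi K'(k)/(2\eta)$, they give $K(k)=\frac{\pi^2}8\sqrt s+o(1)$. This proves (iii). □

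## 3 Lower Bounds

In this section $H$ is infinite-dimensional and $\beta=1-2c/r$. All our examples have $B=0$, so they satisfy (A2) for every $L$.

**Lemma 3.1.** *Let $\mu\ge0$ and $\lambda=1/((1+r\mu)\Psi)$. Let $\nu$ be a Borel probability measure on the unit circle such that $\lambda\ne1$ almost everywhere. For every $N$-step method there is a problem with the following properties: $B=0$, the operators $A,C$ are continuous and affine, $A$ is $\mu$-strongly monotone, $\Omega=\{x^*\}$, $\|x_0-x^*\|=1$, and the output satisfies*

$$\|x-x^*\|\ge\|p(\lambda)\|_{L^2(\nu)},\qquad \|x-Tx\|\ge\|(1-\lambda)p(\lambda)\|_{L^2(\nu)}$$

*for some polynomial $p$ with $\deg p\le N$ and $p(1)=1$.*

**Proof.** We may take $x_0=0$. Regard $X=L^2(\nu;\mathbb C)$ as a real Hilbert space. Define multiplication operators on $X$ by

$$C_0=\frac1{2c}\Big(1-\frac{\overline\Psi}{|\Psi|}\Big),\qquad I+rA_0=(1+r\mu)\,q\,(|\Psi|-\beta\Psi).$$

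Since $I-2cC_0$ is an isometry, $C_0$ is $c$-cocoercive. Since $q(|\Psi|-\beta\operatorname{Re}\Psi)=1$, the operator $A_0-\mu I$ is skew. Also, $(I+rA_0)^{-1}(I-rC_0)$ is multiplication by $\lambda$.

For a linear isometry $U:X\to H$, put $x^*=U1$ and

$$Ax=UA_0U^*(x-x^*)+\mu(I-UU^*)x,\qquad Cx=UC_0U^*(x-x^*)+r^{-1}(I-UU^*)x.$$

Then $A$ is $\mu$-strongly monotone, $C$ is $c$-cocoercive, and

$$Tx=U(\lambda U^*x+1-\lambda).$$

The only fixed point of $T$ is $x^*$.

We choose $U$ while the method runs, writing $w_N$ for the output. Let $X_n$ be the real span of the functions $(1-\lambda)\lambda^j$, $0\le j<n$. Suppose that $U$ is defined on $X_n$ and that $w_0,\dots,w_n$ have been chosen. Let $U\xi_n$, with $\xi_n\in X_n$, be the projection of $w_n$ onto $UX_n$. Extend $U$ isometrically to $X_{n+1}$, or to $X$ if $n=N$, so that the directions orthogonal to $X_n$ have images orthogonal to $w_0,\dots,w_n$. If $n<N$, give the answer $y_n=z_n=U(\lambda\xi_n+1-\lambda)$.

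For the final isometry, $U^*w_n=\xi_n$ for all $n$, so every answer is correct. We have $1-\xi_N=p(\lambda)$ with $\deg p\le N$ and $p(1)=1$. Applying $U^*$ to $w_N-x^*$ and to $w_N-Tw_N$ gives the inequalities. □

**Theorem 3.2.** *Let $\mu>0$ and define $\rho\in(0,1)$ by $\Psi(\rho)=1/(1+r\mu)$. Then $\mathrm{Err}_N(\mu)\ge\rho^N$ for all $N$. Moreover, for $\mu=c/(r(r-2c))$ and every $N$-step method, there is a problem as in Lemma 3.1 on which*

$$\|x-x^*\|\ge k^N,\qquad\|x-Tx\|\ge\frac c{r-c}\,k^N. \tag{3.1}$$

**Proof.** Let $\nu$ be the Poisson measure of the point $\rho$. The function $f(\zeta)=\zeta^Np(\lambda(\zeta))$ is holomorphic near the closed unit disc, and $\lambda(\rho)=1$. Hence

$$\rho^N=f(\rho)=\int f\,d\nu\le\|p(\lambda)\|_{L^2(\nu)}.$$

For the stated value of $\mu$ we have $\rho=k$. The point of $\partial E$ nearest to the focus $\Psi(k)$ is $1$. Therefore, on the unit circle,

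$$|1-\lambda|=\frac{|\Psi-\Psi(k)|}{|\Psi|}\ge1-\Psi(k)=\frac c{r-c}.$$

Lemma 3.1 now gives (3.1). □

**Theorem 3.3.** *We have $\liminf_{N\to\infty}N\,\mathrm{Res}_N\ge2\Gamma$.*

**Proof.** Take $\mu=0$ and $n=N+1$. We interpolate at the Fejér points $\lambda_j=\lambda(\zeta_j)$, where $\zeta_1,\dots,\zeta_n$ are the roots of $\zeta^n=-1$. Put $\omega(\xi)=\prod_j(\xi-\lambda_j)$. If $\deg p\le N$ and $p(1)=1$, Lagrange's formula gives

$$1=\sum_jb_j(1-\lambda_j)p(\lambda_j),\qquad b_j=\frac{\omega(1)}{(1-\lambda_j)^2\omega'(\lambda_j)}.$$

Let $\nu$ give mass $|b_j|/\sum_i|b_i|$ to $\zeta_j$. By Lemma 3.1 and the Cauchy–Schwarz inequality, $\mathrm{Res}_N\ge1/\sum_j|b_j|$.

To estimate this sum, consider

$$\psi_1\frac{\lambda(\zeta)-\lambda(\xi)}{\zeta^{-1}-\xi^{-1}}=\psi_1\,\frac{\Psi(\zeta)-\Psi(\xi)}{\zeta-\xi}\cdot\frac{\zeta\xi}{\Psi(\zeta)\Psi(\xi)}.$$

This function is holomorphic and has no zeros for $|\zeta|,|\xi|<1/k$, and it equals $1$ when $\xi=0$. Write it as $e^{h(\zeta,\xi)}$ with $h(\zeta,0)=0$. The sum $\sum_jh(\zeta,\zeta_j)$ involves only the Taylor coefficients in $\xi$ of orders $n,2n,\dots$. By Cauchy's estimates, it tends to zero uniformly for $|\zeta|=1$. Hence

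$$\omega(\lambda(\zeta))=\psi_1^{-n}(\zeta^{-n}+1)(1+o(1))$$

uniformly on the circle. Evaluating at $1$ and taking difference quotients at $\zeta_j$, we obtain, uniformly in $j$,

$$|b_j|=(1+o(1))\frac{2\phi(\zeta_j)}{n|1-\zeta_j|^2},\qquad \phi(\zeta)=\frac{|\Psi'(\zeta)|\,|1-\zeta|^2}{|1-\Psi(\zeta)|^2}.$$

The function $\phi$ is continuous, with $\phi(1)=1/\Gamma$. The weights $4/(n^2|1-\zeta_j|^2)$ have sum $1$, and their mass outside any fixed neighbourhood of $1$ is $O(1/n)$. Thus $\sum_j|b_j|=(1+o(1))n/(2\Gamma)$. □

## 4 Optimal Methods for $B=0$

This section gives methods which match the bounds of Section 3. Lemmas 4.1 and 4.2 hold for any $\beta\in(0,1)$, and Lemma 4.2 will be used again in Section 5.

A function $f=\sum_jf_j\zeta^j$ with real summable coefficients acts on bounded two-sided sequences by $(fY)_n=\sum_jf_jY_{n-j}$. For $W,Y\in\ell^2(\mathbb Z;H)$ put

$$\mathcal E(W,Y)=\langle W,|\Psi|^{-1}W\rangle+\langle Y,|\Psi|Y\rangle-2\beta\langle W,Y\rangle-2(1-\beta)\|Y\|^2.$$

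Since $|\Psi|=1-\beta+\beta\operatorname{Re}\Psi$ on the circle, we have

$$\mathcal E(\Psi Y+F,Y)=2\langle F,\chi Y\rangle+\langle F,|\Psi|^{-1}F\rangle,\qquad\chi=\frac\Psi{|\Psi|}-\beta. \tag{4.1}$$

Call a positive sequence $(\ell_n)_{n\in\mathbb Z}$ *admissible* if $\sum_{j\ne0}g_j\ell_{n+j}\le g_0\ell_n$ for all $n$.

**Lemma 4.1.** *Let $\ell$ be admissible, and let $V_0$ be nonexpansive with $V_0(0)=0$. For $W,Y\in\ell^2(\mathbb Z;H)$ put $Z_n=\ell_nV_0(W_n/\ell_n)$. Then*

$$2\sum_n\big(\langle Z_n-\beta W_n,Y_n\rangle-(1-\beta)\|Y_n\|^2\big)\le\mathcal E(W,Y).$$

**Proof.** With $u_n=W_n/\ell_n$, we have

$$\langle W,|\Psi|^{-1}W\rangle=\frac12\sum_{n\ne i}g_{n-i}\ell_n\ell_i\|u_n-u_i\|^2+\sum_n\ell_n\Big(g_0\ell_n-\sum_{j\ne0}g_j\ell_{n+j}\Big)\|u_n\|^2.$$

The sums converge absolutely by admissibility, and all coefficients are nonnegative. Replacing $u_n$ by $V_0u_n$ increases no term. Thus

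$$2\langle Z,Y\rangle\le\langle Z,|\Psi|^{-1}Z\rangle+\langle Y,|\Psi|Y\rangle\le\langle W,|\Psi|^{-1}W\rangle+\langle Y,|\Psi|Y\rangle.\qquad\square$$

**Algorithm 4.1: Elliptic Mann iteration for a map $P:H\to H$.**

*Initialization:* Choose $u\in H$ and $\sigma\in(k,1)$. Put $y_n=u$ for $n<0$.

*Iterative step:* For $n\ge0$, compute

$$v_n=\frac1{\Psi(\sigma)}\sum_{j\ge1}\psi_j\sigma^jy_{n-j},\qquad y_n=Pv_n.$$

**Lemma 4.2.** *Let $\bar y\in H$, $0<\theta<\Psi(\sigma)$, and let $V_0$ be nonexpansive with $V_0(0)=0$. Suppose that*

$$(1-\beta)\|Pv-\bar y\|^2\le\theta\,\langle V_0(v-\bar y)-\beta(v-\bar y),Pv-\bar y\rangle\quad\text{for all }v\in H. \tag{4.2}$$

*Then Algorithm 4.1 satisfies*

$$\|y_n-\bar y\|\le\frac{\sigma^n\|u-\bar y\|}{\sqrt{(1-\beta)(1-\sigma)(\Psi(\sigma)-\theta)}}\qquad(n\ge0).$$

**Proof.** We may take $\bar y=0$. Put $v_j=u$ for $j<0$. Let $Y_j=\sigma^{-j}y_j$ for $j\le n$, let $Y_j=0$ for $j>n$, and let $W=\Psi Y$. The sequence $\ell_j=\Psi(\sigma)\sigma^{-j}$ is admissible by Lemma 2.3(ii), and $W_j=\ell_jv_j$ for $j\le n$. By (4.1), $\mathcal E(W,Y)=0$. Lemma 4.1 gives

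$$\sum_{j\le n}\sigma^{-2j}\Big[\Psi(\sigma)\langle V_0v_j-\beta v_j,y_j\rangle-(1-\beta)\|y_j\|^2\Big]\le0.$$

For $j\ge0$ the bracket is at least $(1-\beta)(\Psi(\sigma)-\theta)\|y_j\|^2$. For $j<0$ it is at least $-2\|u\|^2$. Since $2\sum_{j<0}\sigma^{-2j}\le1/(1-\sigma)$, the result follows. □

For the rest of this section, $B=0$ and $\beta=1-2c/r$.

**Theorem 4.3.** *Let $H$ be infinite-dimensional, $r>2c$ and $0<r\mu\le c/(r-2c)$. Then*

$$\lim_{N\to\infty}\mathrm{Err}_N(\mu)^{1/N}=\Psi^{-1}\Big(\frac1{1+r\mu}\Big).$$

**Proof.** Denote the right side by $\rho$. The condition on $\mu$ means that $k\le\rho<1$. By (2.2), condition (4.2) holds for $P=T$, with $\bar y$ the solution, $\theta=\Psi(\rho)$ and $V_0=V(\bar y+\cdot)-V\bar y$. Apply Lemma 4.2 with any $\sigma\in(\rho,1)$ and let $\sigma\downarrow\rho$. Theorem 3.2 gives the reverse inequality. □

Without strong monotonicity we need coefficients which vary with $n$. They come from the following elementary analogue of Arveson's distance formula [14].

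**Lemma 4.4.** *Let $\Phi$ be a quadratic form in real variables $w_0,y_0,\dots,w_M,y_M$. Let $\mathcal V_n$ be the subspace on which $w_j=0$ for $j\le n$ and $y_j=0$ for $j<n$. Suppose that, for $0\le n\le M$, the form $\Phi$ is negative definite on some subspace of $\mathcal V_n$ of dimension $M-n+1$. Then there are numbers $h_{nj}$ such that $\Phi\le0$ whenever $w_n=\sum_{j<n}h_{nj}y_j$ for all $n$.*

**Proof.** We choose independent vectors $e_M,\dots,e_0$ in turn. We require that $e_n\in\mathcal V_n$, that its $y_n$-coordinate is nonzero, and that $\Phi$ is negative definite on the span of $e_n,\dots,e_M$.

At stage $n$, the subspace in the hypothesis contains a nonzero vector which is $\Phi$-orthogonal to the $M-n$ vectors already chosen. Adding it preserves negative definiteness. A small perturbation within $\mathcal V_n$ makes its $y_n$-coordinate nonzero.

In a vector $\sum_ib_ie_i$, the coordinates $y_0,\dots,y_M$ can be prescribed arbitrarily, and $b_i$ is a linear function of $y_0,\dots,y_i$. The coordinate $w_n$ depends only on $b_0,\dots,b_{n-1}$. This defines $h_{nj}$. □

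In the next proof we compare all iterates with a final point, using weights which grow towards the end. For nonexpansive maps this idea is due to Yoon, Kim, Suh and Ryu [15].

**Theorem 4.5.** *Let $H$ be infinite-dimensional and $r>2c$. Then $\lim_{N\to\infty}N\,\mathrm{Res}_N=2\Gamma$.*

**Proof.** By Theorem 3.3, only the upper bound remains. Take $x_0=0$ and fix $\kappa>\Gamma$. Let $M$ be large and $m=\lceil M^{1/3}\rceil$. Implied constants depend only on $\beta$ and $\kappa$.

*Step 1: the weights.* For $j\in\mathbb Z$ and $0\le n\le M$ put

$$\ell_j=\frac{\sqrt\kappa\,\exp(-(m^2-j)_+/m)}{m+(M-j)_+},\qquad\delta=\frac\kappa{M-m^2},\qquad t_n=\delta+\sum_{j\le n}\ell_j^2,\qquad t=t_M.$$

We have $1\le\ell_{j+1}/\ell_j\le e^{2/m}$. By Lemma 2.3(ii), the $g_j$ decay exponentially and $\sum_{j\ne0}g_j<g_0$. Hence $\ell$ is admissible for large $M$. Since $\delta\ge\sum_{j<m^2}\kappa(m+M-j)^{-2}$,

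$$t_n\ge\sum_{j\le n}\frac\kappa{(m+M-j)^2}\ge\frac\kappa{m+M-n}\ge\sqrt\kappa\,\ell_n,\qquad t_n\le t=O(1/m). \tag{4.3}$$

*Step 2: the quadratic form.* Given variables $w_0,y_0,\dots,w_M,y_M$, write

$$a=w_M,\qquad\bar y=y_M,\qquad R=t(a-\bar y),\qquad\bar w=\bar y+R.$$

For $0\le j<M$ put $W_j=\ell_j(w_j-\bar w)$ and $Y_j=\ell_j(y_j-\bar y)$. For all other $j$, put $Y_j=0$ and leave $W_j$ free. Define

$$\Phi=\|R\|^2+2\delta\langle R,\bar y\rangle+q\min\mathcal E(W,Y),$$

where the minimum is over the free entries of $W\in\ell^2$. Since $|\Psi|^{-1}\ge1$, the minimizer exists and is linear in the variables, with scalar coefficients. Thus $\Phi$ is a quadratic form, and its matrix is the same for real variables as for variables in $H$.

*Step 3: the hypothesis of Lemma 4.4.* Fix $0\le n\le M$. Take $\xi\in\mathbb R$ and a real sequence $Y^+$ supported in $\{n,\dots,M-1\}$. These are $M-n+1$ parameters. Set

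$$\bar y=-\xi,\qquad a=-(1-t_n/t)\xi,$$

so that $R=t_n\xi$ and $\bar w=-(1-t_n)\xi$. Define

$$Y^-=\ell\,\mathbf 1_{j<n},\qquad d=\ell-\Psi\ell,\qquad F^-=(d-t_n\ell)\mathbf 1_{j\le n},\qquad F^+=-\frac1m(\zeta\Psi')Y^+,$$

$$\widetilde Y=\xi Y^-+Y^+,\qquad F=\xi F^-+F^+,\qquad W=\Psi\widetilde Y+F,\qquad Y=\widetilde Y\mathbf 1_{j\ge0}.$$

The sequence $F^+$ is supported in $j>n$, and $W_j=(1-t_n)\ell_j\xi$ for $j\le n$. Therefore these data define a point of $\mathcal V_n$, depending linearly on $(\xi,Y^+)$. We estimate $\mathcal E(W,\widetilde Y)$ by (4.1).

Since $d_j=\sum_i\psi_i(\ell_j-\ell_{j-i})$, we have $0\le d_j=O(\ell_j/m)$, and so $F_j^-=O(\ell_j/m)$. Also,

$$2\ell_j(\ell_j-\ell_{j-i})\le(1+2i/m)(\ell_j^2-\ell_{j-i}^2).$$

The differences $\ell_j^2-\ell_{j-i}^2$, summed over $j\le n$, total at most $i\ell_n^2$. As $\sum_ii\psi_i=\Gamma$, we get

$$2\sum_{j\le n}\ell_jd_j\le(\Gamma+O(1/m))\ell_n^2.$$

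With (4.3), this gives $\sum_j\ell_j|F_j^-|=O(t_n^2)$ and $\|F^-\|^2=O(t_n^2/m)$.

The coefficients of $\chi$ decay exponentially, and $\chi(1)=1/q$. Hence there is $\tau\in(0,1)$, depending only on $\beta$, such that

$$(\chi Y^-)_j=\ell_j/q+O(\ell_j/m)+O(\ell_n\tau^{n-j})\qquad(j\le n).$$

It follows that

$$2q\langle F^-,\chi Y^-\rangle\le\Gamma\ell_n^2-2t_n(t_n-\delta)+O(t_n^2/m).$$

Exponential decay also gives $\sum_{j\le n}|(\chi Y^+)_j|=O(\|Y^+\|)$ and $\sum_{j>n}|(\chi Y^-)_j|=O(\ell_n)$. Thus

$$|\langle F^-,\chi Y^+\rangle|+|\langle F^+,\chi Y^-\rangle|=O(t_n\|Y^+\|/m).$$

Both $\zeta\Psi'(\zeta)$ and $\chi(\zeta)$ are nonzero outward normals to $E$ at $\Psi(\zeta)$. By Parseval's identity, there is $\gamma=\gamma(\beta)>0$ with

$$2q\langle F^+,\chi Y^+\rangle\le-\frac\gamma m\|Y^+\|^2.$$

The last term in (4.1) is $O(t_n^2\xi^2/m+\|Y^+\|^2/m^2)$.

Finally, $\|Y-\widetilde Y\|=O(e^{-m}|\xi|)$ and $\|W\|+\|\widetilde Y\|=O(|\xi|+\|Y^+\|)$. So replacing $\widetilde Y$ by $Y$ changes $\mathcal E$ by $O(e^{-m}|\xi|(|\xi|+\|Y^+\|))$. Here $e^{-m}=O(t_n^2/m)$, because $t_n\ge\kappa/M$.

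We add these estimates to $R^2+2\delta R\bar y=(t_n^2-2\delta t_n)\xi^2$ and use (4.3). This yields

$$\Phi\le-\Big(1-\frac\Gamma\kappa\Big)t_n^2\xi^2-\frac\gamma m\|Y^+\|^2+O\Big(\frac{t_n^2\xi^2}m+\frac{t_n|\xi|\|Y^+\|}m+\frac{\|Y^+\|^2}{m^2}\Big).$$

The middle error term is at most $m^{-1/2}t_n^2\xi^2+m^{-3/2}\|Y^+\|^2$. Hence, for large $M$ and all $n$, the form $\Phi$ is negative definite in $(\xi,Y^+)$.

*Step 4: the method.* Take $h_{nj}$ from Lemma 4.4. These numbers do not depend on the operators. Compute $w_n=\sum_{j<n}h_{nj}y_j$ for $n\le M$ and $y_n=Tw_n$ for $n<M$. This uses $M$ steps.

For the analysis, put $y_M=\bar y=S_t(a)$, so that $\bar y=T\bar w$. Lemma 4.4, applied in each coordinate of an orthonormal basis, gives $\Phi\le0$. On the other hand, (2.2) and Lemma 4.1, with $V_0=V(\bar w+\cdot)-V\bar w$, give $\mathcal E(W,Y)\ge0$ for every choice of the free entries. Therefore

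$$\|R\|^2+2\delta\langle R,\bar y\rangle\le0.$$

By (2.1), $\langle R,\bar y-u\rangle\ge-\frac q2\|R\|^2$ for $u\in\Omega$. Hence

$$\|\bar w-T\bar w\|=\|R\|\le\frac{2\delta}{1-q\delta}\,d(x_0,\Omega).$$

It remains to approximate $\bar w$. By (2.2), the map $Pv=T(ta+(1-t)v)$ satisfies (4.2) with $\theta=1-t$ and the nonexpansive map

$$v\mapsto\frac{V(\bar w+(1-t)v)-V\bar w}{1-t}. \tag{4.4}$$

Choose $\sigma$ with $\Psi(\sigma)=1-t/2$. For large $M$ we have $\sigma>k$ and $1-\sigma\ge t/(2\Gamma)\ge1/(2m)$. Run $m^2$ steps of Algorithm 4.1 from $u=a$, and call the result $y'$. Since $\|a-\bar y\|=\|R\|/t$, Lemma 4.2 gives $\|y'-\bar y\|=O(m^2e^{-m/2})\|R\|$.

Return $x=ta+(1-t)y'$. As $I-T$ is $(2+2q)$-Lipschitz,

$$\|x-Tx\|\le(1+o(1))\|R\|\le\frac{2\kappa+o(1)}M\,d(x_0,\Omega).$$

The number of steps is $M+m^2=(1+o(1))M$. Since $\mathrm{Res}_N$ is nonincreasing and $\kappa>\Gamma$ was arbitrary, the theorem follows. □

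## 5 Hybrid and Shrinking Projection Methods with Long Steps

We now return to three operators and assume that

$$r\ge4c,\qquad rL\le1/2. \tag{5.1}$$

Thus $q\ge2$. Implied constants in this section are absolute. We keep the half-spaces of [1] and change the point at which they are computed.

**Lemma 5.1.** *There is a deterministic procedure which, given $a\in H$, uses at most*

$$\exp\Big(\frac{\pi^2}4\sqrt{r/c}+O\big((r/c)^{1/6}\big)\Big) \tag{5.2}$$

*evaluations of $T$ and returns a point $w=\mathcal W(a)$ with*

$$\|a-w-(8q-1)(w-Tw)\|\le\|w-Tw\|. \tag{5.3}$$

**Proof.** A *halving rule at level $t$* is a procedure which, for all $a,u\in H$, returns $u'$ with $\|u'-S_t(a)\|\le\frac12\|u-S_t(a)\|$. We construct one at level $t_0=1/(8q)$.

*Step 1: a first level.* Put $m=q^{2/3}$ and $h=1/(8m)$. By (A2) and (5.1), the map $mI-rB$ has Lipschitz constant at most $\sqrt{m^2+1/4}\le m+h$. Consequently,

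$$I-rB-rC=(q+m+h)(V_1-\beta_1I),\qquad\beta_1=\frac{q+m-1}{q+m+h},$$

with $V_1$ nonexpansive. Put $t_1=h+1-\beta_1$. Then $\beta_1>1/2$, $t_0<t_1<1/2$ and $t_1=O(q^{-2/3})$.

Monotonicity of $A$ and the rescaling (4.4) show that $Pv=T(t_1a+(1-t_1)v)$ satisfies (4.2), with $\beta_1$ in place of $\beta$, with $\bar y=S_{t_1}(a)$, and with

$$\theta=(1-t_1)(1+h)\le\beta_1.$$

Let $\Psi_1$ and $k_1$ correspond to $\beta_1$, and take $\sigma=(1+k_1)/2$. Then

$$\Psi_1(\sigma)-\theta\ge\frac{2\beta_1}{1+\beta_1}-\beta_1\ge\frac{1-\beta_1}3.$$

Lemma 4.2 gives a halving rule at level $t_1$ whose number of evaluations is

$$O\Big(\frac1{1-k_1}\log\frac2{(1-k_1)(1-\beta_1)}\Big).$$

Since $2/(1-\beta_1)\le2(q+m)$, Lemma 2.3(iii) bounds this by (5.2).

*Step 2: $S_t$ is $(3+\sqrt{qt})$-Lipschitz for $t\le1/2$.* Consider two anchors, and let $\hat a,\hat y,\hat w$ be the differences of the corresponding points $a$, $y=S_t(a)$ and $w=ta+(1-t)y$. Let $\hat b$ and $\hat d$ be the differences of $rBw$ and $rCw$. Monotonicity of $A$ gives $t\langle\hat a-\hat y,\hat y\rangle\ge\langle\hat b+\hat d,\hat y\rangle$. Moreover,

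$$(1-t)\langle\hat b+\hat d,\hat y\rangle=\langle\hat b+\hat d,\hat w-t\hat a\rangle\ge\frac{\|\hat d\|^2}{2q}-t\|\hat d\|\|\hat a\|-\frac t2\|\hat w\|\|\hat a\|\ge-\frac{qt^2}2\|\hat a\|^2-\frac t2\|\hat w\|\|\hat a\|.$$

Since $\|\hat w\|\le(1-t)(\|\hat a\|+\|\hat y\|)$, we obtain

$$\|\hat y\|^2\le\tfrac32\|\hat a\|\|\hat y\|+(\tfrac12+qt)\|\hat a\|^2.$$

This proves the claim.

*Step 3: lowering the level.* Suppose that we have a halving rule at level $t\le1/2$, and that

$$0\le1-\frac st\le\frac1{5(3+\sqrt{qt})}.$$

Let $y=S_s(a)$. By the definition of $S_t$, we have $y=S_t(\frac sta+(1-\frac st)y)$. Given $u$, put $a'=\frac sta+(1-\frac st)u$. Step 2 gives $\|S_t(a')-y\|\le\frac15\|u-y\|$.

Apply the rule at level $t$ twice, with anchor $a'$ and starting from $u$. The distance of the result from $y$ is at most $(\frac14\cdot\frac65+\frac15)\|u-y\|=\frac12\|u-y\|$. So we have a halving rule at level $s$, at twice the cost.

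Passing from $t$ to $t/2$ takes $O(1+\sqrt{qt})$ such moves. Passing from $t_1$ to $t_0$ therefore takes $O(\log q+\sqrt{qt_1})=O(q^{1/6})$ moves. The cost is still of the form (5.2).

*Step 4: the output.* Let $\bar w=t_0a+(1-t_0)S_{t_0}(a)$ and $\bar R=\bar w-T\bar w$. Then

$$a-\bar w=(8q-1)\bar R,\qquad a-S_{t_0}(a)=8q\bar R.$$

Starting from $a$, apply the halving rule $\lceil\log_2(512q^3)\rceil$ times to get $u$. Put $w=t_0a+(1-t_0)u$. Then $\|w-\bar w\|\le\|\bar R\|/(64q^2)$.

The map $I-T$ is $4q$-Lipschitz. Hence the left side of (5.3) is at most $32q^2\|w-\bar w\|\le\frac12\|\bar R\|$, and its right side is at least $\frac12\|\bar R\|$. □

**Algorithm 5.1: Inertial projection algorithms with a long step.**

*Initialization:* Choose $x_1=x_0\in H$ and $\alpha_n\in[0,1)$.

*Iterative step:* For $n\ge1$, compute

$$\begin{cases}
a_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad w_n=\mathcal W(a_n),\\
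y_n=Tw_n,\qquad z_n=y_n-r(By_n-Bw_n),\\
C_n=\{v:\|z_n-v\|^2\le\|w_n-v\|^2-(1-\frac r{2c}-r^2L^2)\|w_n-y_n\|^2\},\\
Q_n=\{v:\langle x_n-v,x_n-x_0\rangle\le0\}.
\end{cases}$$

In the hybrid version, put $x_{n+1}=P_{C_n\cap Q_n}(x_0)$. In the shrinking version, put $x_{n+1}=P_{C_1\cap\dots\cap C_n}(x_0)$.

**Theorem 5.2.** *Assume (A1)–(A4) and (5.1). Both versions of Algorithm 5.1 converge strongly to $P_\Omega(x_0)$. The number of steps (1.2) in each iteration is bounded by (5.2), and*

$$\sum_{n\ge1}\|w_n-Tw_n\|^2\le\Big(\frac{4c}r\Big)^2d(x_0,\Omega)^2. \tag{5.4}$$

**Proof.** Put $R_n=w_n-y_n$, $G_n=w_n-z_n$ and $D=d(x_0,\Omega)$. For $u\in\Omega$,

$$\|z_n-u\|^2=\|w_n-u\|^2-\|R_n\|^2+\|z_n-y_n\|^2-2\langle G_n,y_n-u\rangle.$$

By (2.1) and (A2), $\Omega\subset C_n$, as in [1, Lemma 3.1]. In the hybrid version, $Q_1=H$, and the characterization of the projection gives $\Omega\subset Q_n$ by induction.

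In both versions, $x_n$ is the projection of $x_0$ onto a closed convex set containing $\Omega$ and $x_{n+1}$. Hence $\|x_n-x_0\|\le D$ and

$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2.$$

It follows that $\sum_n\|x_{n+1}-x_n\|^2\le D^2$ and $\sum_n\|x_{n+1}-a_n\|^2\le4D^2$.

Since $\|G_n-R_n\|\le\frac12\|R_n\|$, inequality (5.3) gives

$$2\langle G_n,a_n-w_n\rangle\ge(8q-4)\|R_n\|^2.$$

Since $x_{n+1}\in C_n$, we also have $2\langle G_n,x_{n+1}-w_n\rangle\le q\|R_n\|^2$. Subtracting, we get

$$(7q-4)\|R_n\|^2\le3\|R_n\|\|a_n-x_{n+1}\|.$$

Thus $q\|R_n\|\le\|a_n-x_{n+1}\|$, which proves (5.4).

By (5.3), $\|a_n-w_n\|\le8q\|R_n\|$, so $x_n-y_n\to0$. By Lemma 2.2(i),

$$r^{-1}G_n+Cy_n-Cw_n\in(A+B+C)y_n,$$

and the left side tends to zero. Hence every weak cluster point of $\{x_n\}$ lies in $\Omega$. Such a point is within distance $D$ of $x_0$, so it equals $P_\Omega(x_0)$. Thus $x_n\rightharpoonup P_\Omega(x_0)$, and the bound $\|x_n-x_0\|\le D$ makes the convergence strong. □

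**Corollary 5.3.** *Let $H$ be infinite-dimensional and assume (5.1). Let $N^*$ be the least $N$ for which some $N$-step method guarantees $\|x-Tx\|\le\frac c{2r}d(x_0,\Omega)$ on all problems satisfying (A1)–(A4). Then*

$$\frac{\pi^2}4\sqrt{r/c}-O(1)\le\log N^*\le\frac{\pi^2}4\sqrt{r/c}+O\big((r/c)^{1/6}\big).$$

**Proof.** If $N\le1/(2(1-k))$, then $k^N\ge1/2$, and (3.1) excludes such a guarantee. Lemma 2.3(iii) gives the lower bound. For the upper bound, run $64$ iterations of Algorithm 5.1 and return the $w_n$ with the least residual. By (5.4), it has the required accuracy. □

## 6 Numerical Values

The table evaluates (1.4) to two significant digits. The second row is the constant in the earlier bound (1.3). The last row is a lower bound on the number of steps needed to guarantee that the distance to the solution falls below half its initial value, for the problems in (3.1).

| $r/c$ | $3$ | $4$ | $25$ | $100$ |
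|---|---|---|---|---|
| Optimal constant $2\Gamma$ | $3.3$ | $5.1$ | $2.0\times10^3$ | $1.4\times10^8$ |
| $4c/(4c-r)$ | $4$ | – | – | – |
| $1/(2(1-k))$ | $1.3$ | $2.9$ | $9.4\times10^3$ | $2.6\times10^9$ |

The exponential cost comes from the step size. On the same problems, the forward-backward map with step $c$ is a contraction with factor $1/(1+c\mu)$, so it halves the distance in $O((r/c)^2)$ iterations. For the problems with $r/c=100$, fewer than $6800$ steps of size $c$ suffice. With steps of size $100c$, every deterministic method needs more than $2\times10^9$ in the worst case.

Our lower bounds use a single step size and operators which are not gradients. They make no claim about variable step sizes or about the subclass of convex minimization problems.
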